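# A SHORT PROOF OF THE ORACLE INEQUALITY FOR DENSITY ESTIMATION UNDER SYMMETRIC MULTIPLICATIVE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y_i=X_iU_i$, $i=1,\dots,n$, where the $X_i$ have an unknown density $f$ on $\mathbb R^+$ and the $U_i$ are uniform on $[1-a,1+a]$. Comte and Dion proved an oracle inequality for a penalized Laguerre estimator of $f$, using truncation and the inequalities of Talagrand and Rosenthal. We give a short proof whose only concentration tool is Hoeffding's inequality for a single coefficient. It assumes that $f$ is bounded and that $X_1$ has two moments instead of eight, and it allows any positive penalty constants. One constant in the original statement has to be corrected. The term due to the truncated inversion series is printed with coefficient $1$, whereas the original proof gives $4$. We obtain $4/3$ in general, and the printed inequality when the series has the recommended length. An example shows that the coefficient $1$ is false without a condition on that length.

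**AMS Subject Classification** 62G07 − 62N01

**Keywords.** Hoeffding's inequality. Laguerre basis. Model selection. Multiplicative noise.

## 1. Introduction

The model studied in this paper is
$$Y_i=X_iU_i,\quad i=1,\dots,n,\qquad U_i\sim\mathcal U_{[1-a,1+a]},\quad 0<a<1. \tag{1.1}$$
The samples $(X_i)$ and $(U_i)$ are i.i.d. and independent of each other, and $a$ is known. The density $f$ of the $X_i$, supported in $\mathbb R^+$, is to be recovered from $Y_1,\dots,Y_n$.

Comte and Dion [2016] estimate the Laguerre coefficients of an auxiliary function $g$, choose the number of coefficients by penalization, and return to $f$ through a series truncated after $N$ terms. Their main result, Theorem 2.3, is an oracle inequality for this estimator. (Numbering and quotations refer to the preprint version of their paper.) The proof splits an empirical process into three parts. Two are handled by Talagrand's inequality and the third, a truncation remainder, by moment bounds. Rosenthal's inequality is then needed to compare the empirical penalty with its mean. The same general scheme, with Talagrand's inequality and an eighth moment, is used for Mellin estimators in Brenner Miguel et al. [2023, Section 2].

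Our proof starts from a uniform bound. The $j$-th coefficient of $g$ is estimated by the empirical mean of a function $\psi_j$, and the differential equation of the Laguerre function gives
$$\|\psi_j\|_\infty^2\leqslant 6(j+1). \tag{1.2}$$
The penalty charges an amount of order $j^2/n$ for this coefficient. The spare factor $j$ makes the Hoeffding bounds for the individual coefficients summable, so neither empirical processes nor truncation are needed. Nor is the empirical penalty compared with its mean: it enters the remainder only through its Laplace transform, which is bounded in one line by Jensen's inequality.

Several ingredients are borrowed. The closest earlier argument is that of Kahn [2007, Theorem 3.2], who applies Hoeffding's inequality coefficient by coefficient in quantum tomography, with a deterministic penalty designed for the purpose. His Theorem 3.4 treats a random penalty by Bernstein's inequality. Our Lemma 3.1 is a variant of a standard pathwise inequality, for which see Brenner Miguel et al. [2023, (2.12)]. The proof of (1.2) follows the classical method of Sonin (Szegő [1975, Section 7.31]), and we claim no priority for the bound itself. It is also known that the variance bound of Comte and Dion is not sharp: see Comte and Genon-Catalot [2018] and, for model (1.1), the thesis of Robert [2021], of which we have seen only the abstract. What is added here is the use of this slack to shorten the proof for the original estimator, and the treatment of its random penalty. The estimator and the identities in Lemma 2.2 are due to Comte and Dion.

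The statement of their Theorem 2.3 needs one correction. Its last term is $((1-a)/(1+a))^N\|f\|^2$, while their inequality (5.10) yields four times this quantity. For bounded $f$ with $\mathbb E[X_1^2]<\infty$, we prove the theorem with $4/3$ in place of $4$ for all $N$, and exactly as printed for the values of $N$ they recommend. We also show that the printed inequality can fail for fixed $N$. Their result on the survival function is not considered here.

Section 2 describes the estimator and states the results. The oracle inequality is proved in Sections 3.1 to 3.4. Section 3.5 contains the counterexample, which is not needed for that proof. Hoeffding's inequality is recalled in the Appendix.

## 2. Adaptive estimation of the density

**2.1. Notations.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $\mathbb L^2(\mathbb R^+)$, $\|\cdot\|_\infty$ for the supremum norm on $\mathbb R^+$, and $x_+=\max(x,0)$. Set
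$$q=\frac{1+a}{1-a},\qquad K_a=\frac{2a}{\sqrt{1+a}-\sqrt{1-a}}=\sqrt{1+a}+\sqrt{1-a}.$$
Let $L_j(x)=\sum_{k=0}^j(-1)^k\binom jk x^k/k!$ be the Laguerre polynomials. The functions $\varphi_j(y)=\sqrt2L_j(2y)e^{-y}$, $j\geqslant0$, form an orthonormal basis of $\mathbb L^2(\mathbb R^+)$. We use two further classical facts (Abramowitz and Stegun [1964, Chapter 22]):
$$\|\varphi_j\|_\infty\leqslant\sqrt2,\qquad xL_j''(x)+(1-x)L_j'(x)+jL_j(x)=0. \tag{2.1}$$
Define $\psi_j(y)=(y\varphi_j(y))'=\varphi_j(y)+y\varphi_j'(y)$.

**Lemma 2.1.** *For all $j\geqslant 0$ and $y\geqslant0$, we have $|y\varphi_j'(y)|\leqslant\sqrt{2j+1}$. Consequently $\|\psi_j\|_\infty^2\leqslant6(j+1)$.*

**2.2. Estimation strategy.** Throughout, $f$ is bounded. Thus $\|f\|^2\leqslant\|f\|_\infty<\infty$. Let
$$g(x)=\frac1{2a}\left[f\Big(\frac x{1+a}\Big)-f\Big(\frac x{1-a}\Big)\right],\qquad a_j=\langle g,\varphi_j\rangle,\qquad g_m=\sum_{j=0}^{m-1}a_j\varphi_j .$$
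For an integer $N\geqslant1$ and $t\in\mathbb L^2(\mathbb R^+)$, let
$$T_Nt(x)=2a\sum_{k=0}^{N-1}t\big((1+a)q^kx\big).$$

**Lemma 2.2.** *We have $\mathbb E[\psi_j(Y_1)]=a_j$, $\ T_Ng=f-f(q^N\cdot)$, and $\|T_Nt\|\leqslant K_a\|t\|$.*

The estimators of Comte and Dion are
$$\widehat a_j=\frac1n\sum_{i=1}^n\psi_j(Y_i),\qquad \widehat g_m=\sum_{j=0}^{m-1}\widehat a_j\varphi_j,\qquad \widehat f_{N,m}=T_N\widehat g_m .$$

**2.3. Model selection and risk bound.** Let $\mathcal M_n=\{m\geqslant1:\ m^3\leqslant n\}$ and $\widehat C_2=n^{-1}\sum_{i=1}^nY_i^2$. The theoretical and empirical penalties are
$$\mathrm{pen}(m)=\kappa_1\frac mn+\kappa_2\mathbb E[Y_1^2]\frac{m^3}n,\qquad \widehat{\mathrm{pen}}(m)=2\kappa_1\frac mn+2\kappa_2\widehat C_2\frac{m^3}n ,$$
and the selected dimension is
$$\widehat m\in\underset{m\in\mathcal M_n}{\operatorname{argmin}}\ \{-\|\widehat g_m\|^2+\widehat{\mathrm{pen}}(m)\}, \tag{2.2}$$
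with ties broken by any measurable rule.

**Theorem 2.3.** *Assume that $f$ is bounded and $\mathbb E[X_1^2]<\infty$. Let $n,N\geqslant1$, $\kappa_1\geqslant0$ and $\kappa_2>0$, and set*
$$R_n=\min_{m\in\mathcal M_n}\big\{\|g-g_m\|^2+5\,\mathrm{pen}(m)\big\}+\frac Cn,\qquad C=4000\Big(1+\frac{192\|f\|_\infty^2}{\kappa_2}\Big)^2 .$$
*Then:*

*(i) $\mathbb E[\|\widehat g_{\widehat m}-g\|^2]\leqslant R_n$.*

*(ii) For every $\varepsilon>0$,*
$$\mathbb E[\|\widehat f_{N,\widehat m}-f\|^2]\leqslant(1+\varepsilon^{-1})K_a^2R_n+(1+\varepsilon)q^{-N}\|f\|^2 .$$

In the form used by Comte and Dion, with $\kappa_0=1$, this reads as follows.

**Corollary 2.4.** *Assume that $f$ is bounded, $\mathbb E[X_1^2]<\infty$ and $\kappa_1,\kappa_2\geqslant1$. There is a constant $C'$, depending only on $\|f\|_\infty$, such that*
$$\mathbb E[\|\widehat f_{N,\widehat m}-f\|^2]\leqslant\frac{16a^2}{(\sqrt{1+a}-\sqrt{1-a})^2}\left(6\inf_{m\in\mathcal M_n}\{\|g-g_m\|^2+\mathrm{pen}(m)\}+\frac{C'}n\right)+c\Big(\frac{1-a}{1+a}\Big)^N\|f\|^2 \tag{2.3}$$
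*holds with $c=4/3$ for all $n,N\geqslant1$. If $N\geqslant\log n/\log q$, it holds with $c=1$, and even with $c=0$.*

The condition $N\geqslant\log n/\log q$ is the one recommended by Comte and Dion. Their proof assumes $\mathbb E[X_1^8]<\infty$ and $\kappa_2\geqslant288$, and its remainder involves moments of $X_1$. Theorem 2.3 also covers the values $\kappa_1=0.5$, $\kappa_2=0.01$ of their simulations, though we have not tried to make $C$ small.

**2.4. The coefficient of the last term.** The original theorem asserts (2.3) with $c=1$ for every $N$. The next result shows that this cannot hold, even if the other constants are enlarged and allowed to depend on $f$, $\kappa_1$ and $\kappa_2$.

**Proposition 2.5.** *Let $a=1/3$, $N=3$ and $f(x)=\frac23e^{-2x/3}$. For any fixed $\kappa_1\geqslant0$ and $\kappa_2\geqslant72$,*
$$\limsup_{n\to\infty}\ \frac{\mathbb E[\|\widehat f_{N,\widehat m}-f\|^2]-q^{-N}\|f\|^2}{\inf_{m\in\mathcal M_n}\{\|g-g_m\|^2+\mathrm{pen}(m)\}+1/n}=+\infty .$$

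## 3. Proofs

**3.1. Proof of Lemma 2.1.** Let $\nu=2j+1$ and $u(y)=y\varphi_j'(y)$. The differential equation in (2.1) becomes $u'=(y-\nu)\varphi_j$. Hence
$$\big(u^2-y\varphi_ju'\big)'=\big(u^2+y(\nu-y)\varphi_j^2\big)'=(\nu-2y)\varphi_j^2\leqslant\nu\varphi_j^2 .$$
Integrating from $0$ and using $\|\varphi_j\|=1$, we get $u^2-y\varphi_ju'\leqslant\nu$ on $\mathbb R^+$. Since $u$ vanishes at $0$ and at infinity, $u^2$ attains its maximum at a point where $u'=0$. Therefore $u^2\leqslant\nu$ everywhere. Finally, $\psi_j^2\leqslant2\varphi_j^2+2u^2\leqslant4j+6$. □

**3.2. Proof of Lemma 2.2.** For $x>0$,
$$\mathbb E[\psi_j(xU_1)]=\frac1{2ax}\int_{(1-a)x}^{(1+a)x}(y\varphi_j(y))'\,dy=\frac{(1+a)\varphi_j((1+a)x)-(1-a)\varphi_j((1-a)x)}{2a}.$$
Integrating against $f(x)\,dx$ and rescaling each term gives $\mathbb E[\psi_j(Y_1)]=\langle g,\varphi_j\rangle$. Next, $2a\,g((1+a)q^kx)=f(q^kx)-f(q^{k+1}x)$, so the sum defining $T_Ng$ telescopes. Lastly, $\|t(b\,\cdot)\|=b^{-1/2}\|t\|$ for $b>0$, whence
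$$\|T_Nt\|\leqslant\frac{2a}{\sqrt{1+a}}\sum_{k\geqslant0}q^{-k/2}\,\|t\|=K_a\|t\|.\qquad\square$$

**3.3. Proof of Theorem 2.3.** Set
$$\xi_j=\widehat a_j-a_j,\qquad V(m)=\sum_{j<m}\xi_j^2,\qquad \Delta=\max_{m\in\mathcal M_n}\Big(V(m)-\frac14\widehat{\mathrm{pen}}(m)\Big)_+ .$$
We need one deterministic and one probabilistic bound.

**Lemma 3.1.** *For every $m\in\mathcal M_n$, $\ \|\widehat g_{\widehat m}-g\|^2\leqslant\|g-g_m\|^2+\frac52\widehat{\mathrm{pen}}(m)+2\Delta$.*

**Lemma 3.2.** *With $C$ as in Theorem 2.3, $\ 2\,\mathbb E[\Delta]\leqslant C/n$.*

As $\mathbb E[\widehat{\mathrm{pen}}(m)]=2\,\mathrm{pen}(m)$, the two lemmas give (i). By Lemma 2.2,
$$\widehat f_{N,\widehat m}-f=T_N(\widehat g_{\widehat m}-g)-f(q^N\cdot), \tag{3.1}$$
so that $\|\widehat f_{N,\widehat m}-f\|\leqslant K_a\|\widehat g_{\widehat m}-g\|+q^{-N/2}\|f\|$. Now (ii) follows from (i) and $(x+y)^2\leqslant(1+\varepsilon^{-1})x^2+(1+\varepsilon)y^2$. □

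**Proof of Lemma 3.1.** Let $D=\|\widehat g_{\widehat m}-g\|^2-\|g-g_m\|^2$. By Parseval's identity, $D=V(\widehat m)+\sum_{j\geqslant\widehat m}a_j^2-\sum_{j\geqslant m}a_j^2$.

If $\widehat m\geqslant m$, then (2.2) gives $\sum_{m\leqslant j<\widehat m}\widehat a_j^2\geqslant\widehat{\mathrm{pen}}(\widehat m)-\widehat{\mathrm{pen}}(m)$. Since $a_j^2\geqslant\frac12\widehat a_j^2-\xi_j^2$,
$$D=V(\widehat m)-\sum_{m\leqslant j<\widehat m}a_j^2\leqslant2V(\widehat m)-\frac12\widehat{\mathrm{pen}}(\widehat m)+\frac12\widehat{\mathrm{pen}}(m)\leqslant2\Delta+\frac12\widehat{\mathrm{pen}}(m).$$

If $\widehat m<m$, then (2.2) gives $\sum_{\widehat m\leqslant j<m}\widehat a_j^2\leqslant\widehat{\mathrm{pen}}(m)$. Since $a_j^2\leqslant2\widehat a_j^2+2\xi_j^2$,
$$D=V(\widehat m)+\sum_{\widehat m\leqslant j<m}a_j^2\leqslant2V(m)+2\,\widehat{\mathrm{pen}}(m)\leqslant2\Delta+\frac52\widehat{\mathrm{pen}}(m).\qquad\square$$

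**Proof of Lemma 3.2.** Let $1\leqslant k\leqslant n$. By Lemmas 2.1 and 2.2 and Hoeffding's inequality,
$$\mathbb P(|\xi_{k-1}|>t)\leqslant2e^{-nt^2/(12k)},\qquad t>0. \tag{3.2}$$
Thus $Z_k=\exp(n\xi_{k-1}^2/(24k))$ satisfies $\mathbb P(Z_k>v)\leqslant2v^{-2}$ for $v>1$, and so $\mathbb E[Z_k]\leqslant3$.

Let $W_k=\exp(-\kappa_2k\widehat C_2/48)$ and $\rho=\mathbb E[e^{-\kappa_2Y_1^2/48}]^{1/2}<1$. Independence and the concavity of $x\mapsto x^{k/n}$ give
$$\mathbb E[W_k]=\Big(\mathbb E\big[e^{-(k/n)\kappa_2Y_1^2/48}\big]\Big)^n\leqslant\rho^{2k}.$$

Since $m^3\geqslant\sum_{k=1}^mk^2$ and $x_+\leqslant e^{x-1}$,
$$\Delta\leqslant\sum_{k=1}^n\Big(\xi_{k-1}^2-\frac{\kappa_2\widehat C_2k^2}{2n}\Big)_+=\sum_{k=1}^n\frac{48k}n\Big(\frac{n\xi_{k-1}^2}{48k}-\frac{\kappa_2k\widehat C_2}{96}\Big)_+\leqslant\frac{48}{en}\sum_{k=1}^nk\sqrt{Z_kW_k}.$$
The Cauchy–Schwarz inequality now yields
$$\mathbb E[\Delta]\leqslant\frac{48\sqrt3}{en}\sum_{k\geqslant1}k\rho^k\leqslant\frac{31}{n(1-\rho)^2}.$$

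It remains to bound $\rho$ in terms of $\|f\|_\infty$. The independent events $\{X_1\geqslant1/(2\|f\|_\infty)\}$ and $\{U_1\geqslant1\}$ each have probability at least $1/2$. Hence, with $\theta=\kappa_2/(192\|f\|_\infty^2)$,
$$2(1-\rho)\geqslant1-\rho^2\geqslant\frac{1-e^{-\theta}}4\geqslant\frac{\theta}{4(1+\theta)}.$$
Therefore $2\,\mathbb E[\Delta]\leqslant62\cdot64\,(1+1/\theta)^2/n\leqslant C/n$. □

**3.4. Proof of Corollary 2.4.** Take $\varepsilon=1/3$ in Theorem 2.3 (ii), and note that $4K_a^2$ is the leading factor in (2.3). This gives (2.3) with $c=4/3$ and $C'=4000(1+192\|f\|_\infty^2)^2$. If $q^N\geqslant n$, then $\frac43q^{-N}\|f\|^2\leqslant4K_a^2\|f\|_\infty/n$, because $K_a\geqslant1$. The last term is then absorbed by adding $\|f\|_\infty$ to $C'$. □

**3.5. Proof of Proposition 2.5.** Here $q=2$ and $g(x)=e^{-x/2}-e^{-x}$. Expanding the square in (3.1) and dropping a nonnegative term, we find
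$$\|\widehat f_{N,\widehat m}-f\|^2-q^{-N}\|f\|^2\geqslant2\langle T_3(g-\widehat g_{\widehat m}),f(8\,\cdot)\rangle=2\langle g-\widehat g_{\widehat m},h\rangle, \tag{3.3}$$
where a change of variables gives $h(y)=\frac13e^{-4y}+\frac16e^{-2y}+\frac1{12}e^{-y}$. Termwise integration shows that $\int_0^\infty e^{-py}\varphi_j(y)\,dy=\sqrt2\,(p-1)^j/(p+1)^{j+1}$ for $p>0$. So, for $j\geqslant1$,
$$a_j=\frac{2\sqrt2}3\Big(-\frac13\Big)^j,\qquad \langle h,\varphi_j\rangle=\frac{\sqrt2}{15}\Big(\frac35\Big)^j+\frac{\sqrt2}{18}\Big(\frac13\Big)^j .$$
For even $m\geqslant2$, it follows that
$$\mathbb E[\langle g-\widehat g_m,h\rangle]=\langle g-g_m,h\rangle=\frac2{27}\,5^{-m}+\frac1{15}\,9^{-m}. \tag{3.4}$$

We now choose $n$ so that $\widehat m=m$ with high probability. Let
$$\lambda_j=\frac2n\Big(\kappa_1+\kappa_2\mathbb E[Y_1^2](3j^2+3j+1)\Big),$$
and define $\widehat\lambda_j$ in the same way with $\widehat C_2$ in place of $\mathbb E[Y_1^2]$. The criterion in (2.2) changes by $\widehat\lambda_j-\widehat a_j^2$ between dimensions $j$ and $j+1$.

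Let $m\to\infty$ through even integers, and let $n$ be the least integer for which $\lambda_m\leqslant3a_m^2$. Then $n$ is of order $m^29^m$, and $\lambda_m/a_m^2\to3$. For large $m$ we have $m\in\mathcal M_n$, so the denominator in the proposition is $O(m9^{-m})$. Also for large $m$,
$$|a_j|\geqslant\sqrt{3\lambda_m}\quad(1\leqslant j<m),\qquad |a_j|\leqslant0.6\sqrt{\lambda_j}\quad(j\geqslant m).$$

Consider the event
$$\Omega=\Big\{|\widehat C_2-\mathbb E[Y_1^2]|\leqslant\tfrac14\mathbb E[Y_1^2]\Big\}\cap\bigcap_{1\leqslant j<n}\Big\{|\xi_j|\leqslant\tfrac14\sqrt{\lambda_{\max(j,m)}}\Big\}.$$
On $\Omega$ we have $\frac34\lambda_j\leqslant\widehat\lambda_j\leqslant\frac54\lambda_j$. Hence $\widehat a_j^2>2\lambda_m>\widehat\lambda_j$ for $1\leqslant j<m$, and $\widehat a_j^2\leqslant0.85^2\lambda_j<\widehat\lambda_j$ for $m\leqslant j<n$. Thus $\widehat m=m$ on $\Omega$.

Since $\mathbb E[Y_1^2]\geqslant\mathbb E[X_1^2]=9/2$ and $\kappa_2\geqslant72$, we have $n\lambda_l\geqslant648(l+1)^2$ for all $l$. Chebyshev's inequality and (3.2) therefore give
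$$\mathbb P(\Omega^c)\leqslant O(1/n)+2\sum_{j\geqslant1}e^{-3\max(j,m)}=O(9^{-m}).$$

By Lemma 2.1, $\mathbb E[\|\widehat g_m-g\|^2]\leqslant\|g-g_m\|^2+6m^2/n=O(9^{-m})$. By Theorem 2.3 (i), $\mathbb E[\|\widehat g_{\widehat m}-g\|^2]=O(m9^{-m})$. Consequently
$$\big|\mathbb E[\langle\widehat g_m-\widehat g_{\widehat m},h\rangle]\big|\leqslant\|h\|\;\mathbb E[\|\widehat g_m-\widehat g_{\widehat m}\|^2]^{1/2}\;\mathbb P(\Omega^c)^{1/2}=O(\sqrt m\,9^{-m}).$$
Together with (3.3) and (3.4), this shows that the numerator in the proposition is at least $\frac4{27}5^{-m}-O(\sqrt m\,9^{-m})$. Its ratio to the denominator tends to infinity. □

## Appendix

**Hoeffding's inequality** (Hoeffding [1963, Theorem 2]). *If $\eta_1,\dots,\eta_n$ are independent random variables with values in $[-b,b]$, then for every $t>0$,*
$$\mathbb P\left(\Big|\frac1n\sum_{i=1}^n(\eta_i-\mathbb E[\eta_i])\Big|>t\right)\leqslant2\exp\Big(-\frac{nt^2}{2b^2}\Big).$$
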